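# Consistent Tie-Breaking Makes MAG-GNN Universal: $k$ Marks Identify All Connected Graphs of Degree $k+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

MAG-GNN avoids enumerating node-marked subgraphs by letting an agent move $k$ marks, each time to the argmax of a Q-table computed by message passing. Nodes that message passing cannot tell apart are tied in this table, and the model does not specify how to break ties. We show that this choice determines its expressivity. With fresh random choices, MAG-GNN is bounded by the $(k+2)$-WL test. With any consistent rule, such as taking the lowest index, $k\ge2$ marks and four layers decide every property of connected graphs of maximum degree $k+1$. This takes $O(k^2n^3)$ steps and is correct for every node numbering and initial marking. The threshold is sharp: at degree $k+2$, the lowest-index rule cannot even detect a triangle. With one more mark and depth at least the diameter, $n^{1+o(1)}$ steps suffice, and $\Omega(n)$ are necessary. Even without memory, two marks separate graphs beyond any given WL level, whereas one mark never exceeds 3-WL.

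## 1 Introduction

Message-passing neural networks (MPNNs) are no more expressive than the 1-dimensional Weisfeiler-Lehman (WL) test [17]. Subgraph GNNs improve on this by running an MPNN on all $n^k$ copies of a graph in which $k$ nodes are marked [14]. Kong et al. [10] proposed MAG-GNN to avoid the enumeration. It keeps a few marked copies, and a Q-learning agent repeatedly relocates one mark. Its aim is to approach the expressivity of the full subgraph GNN at a lower cost.

That target is itself limited. A subgraph GNN needs $\Omega(n)$ marks to distinguish all connected cubic graphs on $n$ nodes [5, 14]. The standard way around this barrier is to give every node its own identifier [1, 11, 12].

MAG-GNN, however, contains one operation that is not message passing: an argmax. If two nodes have the same embedding, something other than the network must choose between them. *Does it matter how this tie is broken?* A standard argmax routine returns the lowest index, so whenever the same set is tied, the same node wins. The agent can then return to a node it has left, although the network never sees an index and nothing is written on the node.

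We show that this effect is strong enough for universality, and we determine the exact number of marks it requires. Under the lowest-index rule, MAG-GNN with $k\ge2$ marks is universal on connected graphs of maximum degree $\Delta$ **if and only if $\Delta\le k+1$**. Thus two marks replace $\Omega(n)$ on cubic graphs. Three marks suffice at degree four, which covers most molecular graphs. We also determine, up to a factor $n^{o(1)}$, how many steps universality takes at bounded degree, and we show that the escape from the WL hierarchy survives when the agent's memory is removed.

## 2 Preliminaries

Graphs are simple, have node set $V=\{1,\dots,n\}$ with $n\ge2$, and may carry discrete node features. Let $N(v)$ be the neighborhood of $v$, and let $\mathcal G_\Delta$ be the class of connected graphs of maximum degree at most $\Delta$. A *property* is an isomorphism-invariant map from graphs to $\{0,1\}$.

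For $\mathbf v\in V^k$, the graph $G(\mathbf v)$ carries mark $j$ on node $v_j$. Marks may coincide. The *color* of a node is its 1-WL color in $G(\mathbf v)$ after $T$ rounds. The *view* of $\mathbf v$ is the multiset of all colors.

**Agents.** An agent of order $k$ holds $m$ tuples in $V^k$ and a memory $W$, initially zero. One step has three parts.

1. From its $m$ views and $W$, the agent selects one mark of one tuple, and a nonempty set of colors from that tuple's view. The nodes with these colors form the *tied set* $S$.
2. The mark moves to a node of $S$ chosen by a tie-breaking rule.
3. The memory is updated from $W$ and the views.

The output is a function of the current views alone. An agent is *memoryless* if $W$ never changes. A node set is *visible* if it is a union of color classes that the agent can specify from its views and memory.

This is MAG-GNN with a state update that reads pooled embeddings. Indeed, a row of its Q-table depends only on the node's color, the views and $W$ [10, Eq. (9)]. We resolve ties between different marks in favor of the first; our constructions produce no such ties. A simultaneous update of all tuples counts as $m$ steps.

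Conversely, on any finite set of graphs and for any fixed horizon, every agent with $m=1$ is realized by a MAG-GNN. Take an MPNN and a pooling that are injective on the colors and views that occur [17], and encode the memory by a number. Let an MLP $\phi$ take the value $-1$ on the selected table entries and $+1$ on the others, and set $Q=-\mathrm{ReLU}(\phi)$. The ties are then exact even if $\phi$ is only approximated.

**Tie-breaking rules.** The *random rule* draws a fresh uniform node of $S$ at each step. A *consistent rule* is any function $\tau$ with $\tau(S)\in S$ for all nonempty $S$. The *lowest-index rule* is $\tau(S)=\min S$.

Under a consistent rule, an agent *decides* a property $P$ on a class in $t$ steps if it outputs $P(G)$ from step $t$ onward. This must hold for every graph $G$ in the class, every numbering of its nodes and all initial tuples. It *separates* $G$ and $H$ if, in the same sense, it outputs 0 on $G$ and 1 on $H$.

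**The WL hierarchy.** Write $(G,\mathbf x)\equiv_d(H,\mathbf y)$ if the two tuples satisfy the same formulas of $d$-variable counting logic. In the numbering of [10], $G\equiv_dH$ means that $d$-WL fails to distinguish $G$ and $H$. We use two standard facts [5, 9].

- **(F1)** If $(G,\mathbf x)\equiv_d(H,\mathbf y)$ and $|\mathbf x|<d$, some bijection $\beta:V(G)\to V(H)$ satisfies $(G,\mathbf xu)\equiv_d(H,\mathbf y\beta(u))$ for all $u$.
- **(F2)** Suppose $(G,\mathbf xu)\equiv_d(H,\mathbf yu')$ and $|\mathbf x|+2\le d$. If marks are placed on corresponding entries of $\mathbf x$ and $\mathbf y$, then $u$ and $u'$ have the same color for every $T$.

**Cai-Fürer-Immerman (CFI) graphs.** Let $X$ be a connected cubic graph on $\{1,\dots,M\}$, with edges $e_1(u),e_2(u),e_3(u)$ at $u$, and let $b\in\mathbb F_2^M$. For each edge $e$, the graph $X_b$ has a *pair* $(e,0),(e,1)$ with feature $e$. For each $u$ and each $a\in\mathbb F_2^3$ with $a_1+a_2+a_3=b_u$, it has a *gadget node* $(u,a)$ with feature $u$, adjacent to the three nodes $(e_j(u),a_j)$. Splitting each $(e,\alpha)$ into two adjacent nodes, one for each end of $e$, gives a cubic version.

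- **(F3)** [5] For every $d$ there is an $X$ with $M=O(d)$ such that, in either version, $X_0$ and $X_{(1,0,\dots,0)}$ are connected, non-isomorphic and $\equiv_d$-equivalent.

## 3 Motivation

If ties are broken at random, a routine pebble-game argument confines MAG-GNN to the WL hierarchy (proof in Appendix A.1).

**Theorem 1.** *Let $G\equiv_{k+2}H$. With uniform initial tuples and the random rule, every agent of order $k$ has the same output distribution on $G$ and $H$ at every step.*

Now consider a CFI graph under a consistent rule. Whenever the agent ties the pair of an edge $e$, it receives the same node $(e,\xi_e)$. The rule therefore supplies a fixed assignment $\xi$ to all edges, which the agent can consult one edge at a time.

At each $u$, the agent can check whether the three chosen nodes have a common neighbor in the gadget of $u$. This reveals the bit $b_u+\sum_j\xi_{e_j(u)}$. Every edge occurs at two gadgets, so these bits sum to $\sum_ub_u$. The sum is independent of the rule, and it distinguishes the two graphs in (F3).

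In this example, the features tell the agent where to go. On a general graph, it must navigate and recognize nodes without such help.

## 4 MAG-GNN with consistent tie-breaking

**Number of marks:** Our main result gives the exact threshold for universality (proof in Appendix A.2).

**Theorem 2.** *Let $k\ge2$.*

*(a) For every property $P$, there is an agent of order $k$ with $m=1$ and $T=4$ that decides $P$ on $\mathcal G_{k+1}$ in $O(k^2n^3)$ steps under every consistent rule.*

*(b) Under the lowest-index rule, no agent of order $k$ decides whether a graph in $\mathcal G_{k+2}$ contains a triangle. This holds for any $m$, $T$, memory and number of steps, already on featureless graphs with $7k+15$ nodes.*

The rule orders the neighbors of a node $v$: the first is $\tau(N(v))$, the second is $\tau$ of the remainder, and so on. With $k$ marks and $k+1$ neighbors, reaching the last one can force the agent to lift its mark from $v$. The key lemma shows that message passing can then recover $v$, up to nodes with the same neighborhood. The lemma has only two exceptions, and both can be identified directly.

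Part (b) depends on the rule. A rule with $\tau(V)=1$ and $\tau(V\setminus\{i\})=i+1$ for $i<n$ lets two marks scan all node pairs of any graph. The lowest-index rule is thus a worst consistent rule for the degree threshold.

**Number of steps:** Each step costs one MPNN run. With one more mark and a deeper MPNN, universality needs about as many runs as a node-rooted subgraph GNN (proof in Appendix A.3).

**Theorem 3.** *Fix $\Delta\ge3$.*

*(a) For every property $P$, there is an agent of order $\Delta$ with $m=1$ that decides $P$ on $\mathcal G_\Delta$ in $n\cdot2^{O((\log n)^{2/3})}$ steps under every consistent rule, provided $T\ge\max(4,\operatorname{diam}G)$.*

*(b) For some $c>0$ and infinitely many $n$, there are non-isomorphic $n$-node graphs in $\mathcal G_3$ that no agent separates in $cn$ steps under the lowest-index rule, whatever its $k$, $m$ and $T$.*

**State matrix:** The agents above store a map of the graph in $W$, while the experiments of Kong et al. keep $W=0$. That version also escapes every WL level, and two marks are the minimum for this (proof in Appendix A.4).

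**Theorem 4.**

*(a) For every $d$, there are connected graphs $G\equiv_dH$ with $O(d)$ nodes that a memoryless agent with $k=2$, $m=1$ and $T=2$ separates in $O(d)$ steps under every consistent rule.*

*(b) If $G\equiv_3H$, no agent of order 1 separates $G$ and $H$ under the lowest-index rule, even with memory.*

**Limitations.** These results concern what MAG-GNN can represent. They do not show that Q-learning finds our agents, and they do not bound the network width. Our agents also create ties between nodes of different colors, which the construction in Section 2 permits but equivariance does not force. At constant depth, we leave a gap between $\Omega(n)$ and $O(n^3)$ steps.

## 5 Related work

**More expressive GNNs.** Two lines of work are closest.

(1) **Marking methods** include ordered subgraph networks [14] and learned selection policies [3, 10]. Raßmann et al. [15] study the corresponding distinction between fixed and reusable pebbles in counting logic. With boundedly many marks or pebbles, ordered subgraph networks and these logics stay within a fixed WL level.

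(2) **Identifier methods** obtain universality by giving all nodes random or unique features [1, 11]. AgentNet [12] identifies neighborhoods with a walking agent that writes on every node it visits. Soeteman et al. [16] ask which invariant queries become expressible when identifiers are node features. We impose the same kind of invariance, but our MPNN sees only $k$ marks.

**Choice operators.** A consistent rule is a Hilbert choice operator, as studied by Blass and Gurevich [4]. Otto [13] showed that invariant use of such an operator strengthens first-order logic. Solving CFI instances by making choices goes back to Gire and Hoang [8]. Section 3 and Theorem 4(a) adapt that idea.

**Graph exploration.** When edges have local port numbers, a robot can map a graph in $O(\Delta n^2)$ moves with a movable marker [7], or in $O(\Delta n^3)$ moves with a marked home [6]. The last stage of Theorem 2(a) is a standard marked-home algorithm; our contribution there is to build the ports from the optimal number of marks. Theorem 3(a) uses a new mapping algorithm based on distances to one mark. It borrows ball growing [2] and the Vitali covering argument.

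## 6 Conclusions

The expressivity of MAG-GNN is not determined until its tie-breaking rule is fixed. Random ties keep it within $(k+2)$-WL. Lowest-index ties make it universal on connected graphs of degree at most $k+1$, yet unable to detect triangles at degree $k+2$. Expressivity analyses of models that repeatedly select nodes should therefore state the rule.

## References

[1] R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[2] B. Awerbuch, D. Peleg. Sparse partitions. FOCS, 1990.

[3] B. Bevilacqua, M. Eliasof, E. Meirom, B. Ribeiro, H. Maron. Efficient subgraph GNNs by learning effective selection policies. ICLR, 2024.

[4] A. Blass, Y. Gurevich. The logic of choice. J. Symbolic Logic, 2000.

[5] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

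[6] J. Chalopin, S. Das, A. Kosowski. Constructing a map of an anonymous graph: applications of universal sequences. OPODIS, 2010.

[7] G. Dudek, M. Jenkin, E. Milios, D. Wilkes. Robotic exploration as graph construction. IEEE Trans. Robotics and Automation, 1991.

[8] F. Gire, H. K. Hoang. An extension of fixpoint logic with a symmetry-based choice construct. Information and Computation, 1998.

[9] L. Hella. Logical hierarchies in PTIME. Information and Computation, 1996.

[10] L. Kong, J. Feng, H. Liu, D. Tao, Y. Chen, M. Zhang. MAG-GNN: Reinforcement learning boosted graph neural network. NeurIPS, 2023.

[11] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[12] K. Martinkus, P. A. Papp, B. Schesch, R. Wattenhofer. Agent-based graph neural networks. ICLR, 2023.

[13] M. Otto. Epsilon-logic is more expressive than first-order logic over finite structures. J. Symbolic Logic, 2000.

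[14] C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. NeurIPS, 2022.

[15] S. Raßmann, G. Schindling, P. Schweitzer. Finite variable counting logics with restricted requantification. arXiv:2411.06944, 2024.

[16] A. Soeteman, M. Benedikt, M. Grohe, B. ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.

[17] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

# Appendix

## A Proof of theorems

### A.1 Proof of Theorem 1

We couple the two runs so that the memories agree and corresponding tuples satisfy $(G,\mathbf v)\equiv_{k+2}(H,\mathbf w)$. Applying (F1) $k$ times couples the uniform initial tuples in this way.

By (F1) and (F2), each pair of corresponding tuples has a color-preserving bijection $\beta$. The views therefore agree, and the agent selects the same mark and colors in both runs. The tied sets are $S$ and $\beta(S)$. Draw $u$ uniformly from $S$, and use $u$ in $G$ and $\beta(u)$ in $H$. Since $(G,\mathbf vu)\equiv_{k+2}(H,\mathbf w\beta(u))$, the updated tuples are again equivalent. The memories and outputs agree as well. ∎

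### A.2 Proof of Theorem 2

Let $\Delta=k+1\ge3$, let $G\in\mathcal G_\Delta$, and fix a consistent rule $\tau$.

**Exceptional graphs.** The *crown* is $K_{\Delta+1,\Delta+1}$ minus a perfect matching. Call $G$ *exceptional* if, ignoring features, it is $K_{\Delta+1}$ or the crown. The initial view recognizes and identifies these graphs, as follows.

The clique is recognized from $n$ and the degrees, and is determined by its multiset of features.

The crown is the only $\Delta$-regular bipartite graph on $2\Delta+2$ nodes, and it has diameter 3. After four rounds, a node's color gives its own distance to mark 1 and those of its neighbors, up to distance 3. The view thus shows whether $G$ is a crown, and on which side each color lies. Each node has one non-neighbor on the opposite side. Its feature is found by subtracting the neighbors' features from the features of that side. The resulting multiset of feature pairs determines $G$.

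From now on, assume that $G$ is not exceptional.

**Twins.** Nodes are *twins* if they have the same neighborhood. Write $[v]$ for the twin class of $v$. If $v$ is marked, then $[v]$ is visible, because $y\in[v]$ exactly when $|N(y)\cap N(v)|=\deg y=\deg v$.

Let $\Gamma$ be the quotient graph on twin classes, with each class labeled by its multiset of features. We say *vertex* for $\Gamma$ and *node* for $G$. The graph $\Gamma$ is connected, has degree at most $\Delta$, and determines $G$ up to isomorphism. Its *home* is $[\tau(V)]$.

**Ports.** Put
$$Z(v)=\{z:|N(z)\cap N(v)|=\Delta-1\}.$$
Partition the neighbors $u$ of $v$ into *blocks* according to the value $|N(u)\cap Z(v)|$. Each block is a union of twin classes, and is visible after three rounds when $v$ is marked.

For a block $R$, define the following until the set becomes empty:
$$R_1=R,\qquad u_i=\tau(R_i),\qquad R_{i+1}=R_i\setminus[u_i].$$
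The *port* of $[u_i]$ at $[v]$ consists of the value of $R$ and the index $i$. Ports depend only on $[v]$, and distinct neighbors in $\Gamma$ have distinct ports.

Call $v$ *full* if one of its blocks contains $\Delta$ twin classes. That block is then all of $N(v)$, and its classes are singletons.

**Lemma 1.** *Let $v$ be full and $b\in N(v)$, and suppose the agent knows whether $Z(v)$ is empty. If the marks occupy $A=N(v)\setminus\{b\}$, then $[v]$ and $\{b\}$ are visible with $T=4$.*

*Proof.* It suffices to make $[v]$ visible in three rounds, since $b$ is its only unmarked neighbor.

Suppose $Z(v)=\emptyset$. A common neighbor of $A$ is then adjacent to all of $N(v)$, so by the degree bound it is a twin of $v$. Thus $[v]$ is the set of common neighbors of the marks.

Suppose $Z(v)\ne\emptyset$. Each member of $Z(v)$ is non-adjacent to exactly one node of $N(v)$. Since $|N(u)\cap Z(v)|$ is constant on $N(v)$, every $u\in N(v)$ is missed by some $z_u\in Z(v)$. The nodes $z_u$ are distinct and differ from $v$. The degree bound gives
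$$N(u)=\{v\}\cup\{z_{u'}:u'\in N(v),\ u'\ne u\}\qquad\text{for all }u\in N(v).\tag{1}$$
Hence the common neighbors of $A$ are exactly $v$ and $z_b$, and $[v]=\{v\}$.

Consider the following condition on a node, which three rounds determine:

> It has an unmarked neighbor $y$ with $|N(y)\cap N(s)|=\Delta-1$ for every $s\in A$.

By (1), $v$ satisfies it with $y=b$. We show that $z_b$ does not.

Suppose it does, with witness $y$. Then $y\notin A$, and $y\ne b$ because $z_b$ is not adjacent to $b$. So $y$ is not adjacent to $v$, and therefore $N(y)\supseteq N(s)\setminus\{v\}$ for all $s\in A$. Since $|A|\ge2$, equation (1) and the degree bound give $N(y)=Z$, where $Z=\{z_u:u\in N(v)\}$. It follows that
$$N(z_u)=(N(v)\setminus\{u\})\cup\{y\}.\tag{2}$$
The set $\{v,y\}\cup N(v)\cup Z$ is now closed under taking neighbors, so it equals $V$.

If $y=v$, then $Z=N(v)$, and $G$ is $\Delta$-regular on $\Delta+1$ nodes. It is the clique.

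If $y\ne v$, then (2) shows that $Z\cap N(v)=\emptyset$. Also $y\notin Z=N(y)$. Thus $G$ is $\Delta$-regular and bipartite with sides $\{v\}\cup Z$ and $\{y\}\cup N(v)$. It is the crown.

Both cases were excluded. ∎

**Lemma 2.** *An agent with $\Delta-1$ marks and $T=4$ can simulate a walker on $\Gamma$ with the following operations, each in $O(\Delta)$ steps:*

1. *jump home, or test whether it is at home;*
2. *read the label and the list of ports of its vertex;*
3. *leave through a given port, and learn the port through which it enters the next vertex.*

*Proof.* The walker's position is represented by one mark, the *anchor*, on any node $v$ of the class. The other $\Delta-2\ge1$ marks are *helpers*. The memory records which mark has which role.

If $v,u_1,\dots,u_{i-1}$ are marked, then $R_i$ is visible. The agent can therefore place the helpers on $u_1,\dots,u_{\Delta-2}$ in turn, and then move one of them to $\tau(R_{\Delta-1})$. So it can mark any existing $u_i$ with $i\le\Delta-1$ without moving the anchor.

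*Operation 1.* To jump, move the anchor to $\tau(V)$. To test, move a helper there and check whether it lies on a twin of $v$.

*Operation 2.* The label and the values and sizes of the blocks are in the view. In each block, mark $u_1,u_2,\dots$ and read the sizes of their classes until the block is exhausted. If $\Delta-1$ classes do not exhaust it, it has exactly $\Delta$ classes.

*Operation 3, crossing the edge.* We obtain one mark in $[v]$ and one on the requested $u_i$. This was done above for $i\le\Delta-1$. If $i=\Delta$, then $v$ is full, and we proceed as follows.

- Record whether $Z(v)$ is empty. Place the helpers on $u_1,\dots,u_{\Delta-2}$, and move the anchor to $\tau(R_{\Delta-1})=u_{\Delta-1}$.
- By Lemma 1, $\{u_\Delta\}$ is visible. Move the mark on $u_1$ there.
- The marks now occupy $N(v)\setminus\{u_1\}$, so $[v]$ is visible by Lemma 1. Move the mark on $u_{\Delta-1}$ to $\tau([v])$.

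*Operation 3, finding the entry port.* Rename the marked nodes so that $w$ is the origin and $v$ the destination. Keep the mark on $w$ fixed. Let $R$ be the block of $v$ containing $w$, with sequence $u_1,u_2,\dots$. Record the value and size of $R$, and whether $Z(v)$ is empty. We need the index of $[w]$ in $R$.

Place the other $\Delta-3$ marks on $u_1,\dots,u_{\Delta-3}$ in turn, and then move the mark on $v$ to $u_{\Delta-2}$. Stop as soon as some $u_i$ is a twin of $w$; the index is then $i$.

Otherwise the index is $\Delta-1$ or $\Delta$, and the marks lie in $\Delta-1$ different classes of $R$. If the sizes of these classes sum to $|R|$, the index is $\Delta-1$. If not, then $v$ is full and the marks occupy $N(v)\setminus\{b\}$ for some $b$. By Lemma 1, the set $\{w,b\}=R_{\Delta-1}$ is visible. Move the mark on $u_{\Delta-2}$ to $\tau(R_{\Delta-1})$. The index is $\Delta-1$ if it lands on $w$, and $\Delta$ otherwise.

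Finally, cross the edge from $w$ again, and make the mark at the destination the anchor. ∎

**Proof of Theorem 2(a).** The walker maintains a list of distinct known vertices, starting with home. For each known $z$, it stores a path from home of length $\ell<n$, with exit ports $p_1,\dots,p_\ell$ and entry ports $q_1,\dots,q_\ell$.

To test whether its current vertex $y$ equals $z$, it tries to leave through $q_\ell,\dots,q_1$ in turn. It accepts if all these ports exist, the entry ports are $p_\ell,\dots,p_1$, and the walk ends at home. The test accepts when $y=z$. Conversely, the reverse of an accepting walk starts at home and follows $p_1,\dots,p_\ell$, so it ends at $z$. Hence $y=z$.

For each port of each known vertex, the walker compares the endpoint $y$ with all known vertices, returning to $y$ from home between tests. If nothing matches, it adds $y$ to the list. By connectivity, this reconstructs $\Gamma$ with its labels. There are at most $\Delta n^2$ tests of $O(n)$ operations each, so the total is $O(\Delta^2n^3)$ steps.

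The agent now knows $G$ up to isomorphism, as it also does in the exceptional cases. If $P(G)=1$, it moves mark 2 onto mark 1. Otherwise it moves mark 2 to a node not carrying mark 1. Afterward it stays put by choosing singleton tied sets. The output is 1 exactly when the two marks coincide. ∎

**Proof of Theorem 2(b).** Define two *branches* on nodes $r,x,y,a,b,c,d$. Both contain the edges $rx,ry,xa,xb,yc,yd$. Branch $A$ also has $ac,bd$ and is triangle-free. Branch $B$ also has $ab,cd$ and contains triangles.

Join a hub to the nodes $r$ of $k+2$ branches. In $G$, all branches are $A$. In $H$, the last branch is $B$ instead. Both graphs lie in $\mathcal G_{k+2}$ and have $7k+15$ nodes. Number them identically, giving the last branch the highest indices.

Consider a tuple that avoids the last branch. In both branch types, the number of neighbors a node has in each of the groups $\{r\}$, $\{x,y\}$, $\{a,b,c,d\}$ depends only on its own group, and these numbers agree for $A$ and $B$. Induction on the rounds gives two conclusions:

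- every node has the same color in $G$ as in $H$;
- across all unmarked branches, a node's color depends only on its group.

One of the first $k+1$ branches is unmarked. So any tied set that meets the last branch also contains a node of lower index outside it. The lowest-index rule therefore never selects a node of the last branch.

Start both runs from the same tuples outside the last branch. By induction, they make the same moves and have the same views forever, so their outputs agree. ∎

### A.3 Proof of Theorem 3

**Proof of (a).** Exceptional graphs and the final output are handled as in Appendix A.2. It remains to reconstruct $\Gamma$. Constants may depend on $\Delta$.

Use $\Delta-1$ marks for the walker of Lemma 2, and the last mark as a *beacon* that can be moved to the walker's position. An extra mark only refines colors, so Lemma 2 still applies.

Let $B(x,r)$ be the ball of radius $r$ in $\Gamma$, and let $\operatorname{vol}(x,r)$ be the number of nodes of $G$ in its classes. The distance between distinct twin classes equals the distance in $G$ between any of their members. Since $T\ge\operatorname{diam}G$, the view gives the walker's distance to the beacon, and also all volumes $\operatorname{vol}(x,r)$ at its position $x$. By connectivity,
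$$\rho<|B(x,\rho)|\le\operatorname{vol}(x,\rho)\le n\qquad\text{for integers }0\le\rho<|\Gamma|.\tag{3}$$

For a vertex $c$, the *$c$-parent* of $x\ne c$ is the neighbor closer to $c$ that has the least port at $x$. These edges form the *$c$-tree*. The *$c$-name* of $x$ is the sequence of exit and entry ports on its tree path from $c$. With the beacon at $c$, the walker finds the parent and children of its vertex in $O(1)$ operations. It finds the vertex's $c$-name by *climbing* the tree to $c$.

We define a procedure $\mathrm{Chart}(c,r)$ for $1\le r<|\Gamma|$, which starts and ends at $c$. For each vertex of $B(c,r)$, it returns the label, the $c$-name, and the $c$-name of the endpoint of each port. Put
$$L=\lceil(\log_2n)^{2/3}\rceil,\qquad\lambda=n^{1/L}.$$

*Base case: $r<8^{2L}$.* Place the beacon at $c$ and tour the $c$-tree to depth $r$. At every vertex, cross each port, climb to $c$, and return. This costs $O(r\operatorname{vol}(c,r))$.

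*Recursive case.* Let $a=\lfloor\log_8r\rfloor\ge2L$. Place the beacon at $c$ and tour the $c$-tree to depth $r$, recording names, labels and volumes.

For each $x\in B(c,r)$, the $L$ ratios $\operatorname{vol}(x,8^{j+1})/\operatorname{vol}(x,8^j)$ with $a-2L\le j<a-L$ have product at most $n$. So we can choose $\rho=\rho(x)=8^j$ with
$$\operatorname{vol}(x,8\rho)\le\lambda\operatorname{vol}(x,\rho),\qquad r/8^{2L+1}<\rho\le r/8^{L+1}.\tag{4}$$

Initially all vertices of $B(c,r)$ are *unfinished*. While some remain, choose an unfinished $x$ with the largest $\rho=\rho(x)$, and perform the following round.

1. Walk to $x$ and run $\mathrm{Chart}(x,4\rho)$.
2. Walk back to $c$, place the beacon there, and return to $x$.
3. Using the chart, tour $B(x,4\rho)$ and record each vertex's port to its $c$-parent. The edges of the $c$-tree inside this ball form a spanning forest of the ball, which is now known.
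4. Tour the ball again. In each component of the forest that meets $B(x,3\rho)$, climb from one vertex to $c$ and return.
5. Declare the vertices of $B(x,2\rho)\cap B(c,r)$ finished, and walk back to $c$.

*Correctness.* One $c$-name in a component determines all the others, by appending or deleting ports. Step 4 thus gives the $c$-names of all of $B(x,3\rho)$. Since $2\rho+1\le3\rho$, it also names the endpoint of every port of every vertex in $B(x,2\rho)$. The agent therefore knows which vertices it has finished, and has the required output for them.

*Cost of a round.* A component containing $y\in B(x,3\rho)$ contains either $c$ or the first $\rho$ ancestors of $y$. Hence all but at most one of the components in step 4 have more than $\rho$ vertices. By (3), their number is at most $2\operatorname{vol}(x,4\rho)/\rho$. Each climb has length at most $r+4\rho\le2r$. Apart from its recursive call, the round costs
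$$O\big((r/\rho)\operatorname{vol}(x,4\rho)\big)=O\big(8^{2L}\operatorname{vol}(x,8\rho)\big).$$

*Total cost.* If $x$ is chosen before $x'$, then $\operatorname{dist}(x,x')>2\rho(x)\ge\rho(x)+\rho(x')$. The balls $B(x,\rho(x))$ of the chosen vertices are therefore disjoint, and they lie in $B(c,2r)$. By (4),
$$\sum_{x\text{ chosen}}\operatorname{vol}(x,8\rho(x))\le\lambda\operatorname{vol}(c,2r).\tag{5}$$

Let $K$ be a sufficiently large constant times $8^{2L}$. We claim that if $r<8^{(h+2)L}$, then $\mathrm{Chart}(c,r)$ costs at most $K(3\lambda)^h\operatorname{vol}(c,2r)$.

The claim holds in the base case, which includes $h=0$. Otherwise, (4) shows that every recursive radius is less than $8^{(h+1)L}$. By induction and (5), the cost is at most
$$K\operatorname{vol}(c,r)+\big(K(3\lambda)^{h-1}+K\big)\lambda\operatorname{vol}(c,2r)\le K(3\lambda)^h\operatorname{vol}(c,2r).$$

Finally, call $\mathrm{Chart}(c,r)$ with $c$ the home and $r$ its eccentricity, which the view provides. This reconstructs $\Gamma$. Taking $h=\lceil(\log_2n)/L\rceil$ bounds the cost by
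$$n\cdot2^{O(L+(\log n)^2/L^2)}=n\cdot2^{O((\log n)^{2/3})}.$$
∎

**Proof of (b).** Take the cubic graphs $G\equiv_dH$ from (F3), with $n=O(d)$, and fix an agent. We construct numberings on which its two runs have the same views for $d-3$ steps.

Maintain lists $\mathbf x$ and $\mathbf y$ of distinct visited nodes with $(G,\mathbf x)\equiv_d(H,\mathbf y)$, such that all marks lie on corresponding entries. Start with one pair of nodes given by (F1), and put all marks there.

After $s\le d-3$ steps, the lists have length at most $s+1\le d-2$. By (F1) and (F2), the views agree. The next tied sets $S$ and $S'$ satisfy $S'=\beta(S)$, and $x_i\in S$ exactly when $y_i\in S'$.

If $S$ contains a listed node, move to the earliest such node in both runs. Otherwise, choose any $u\in S$, move to $u$ and $\beta(u)$, and append them to the lists.

Now number the listed nodes in order of appearance, followed by all other nodes. Every move above then went to the lowest index of its tied set. So these are the actual runs under the lowest-index rule, and their outputs agree through step $d-3=\Omega(n)$. ∎

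### A.4 Proof of Theorem 4

**Proof of (a).** Take the two graphs of (F3) in the version with one pair per edge. Replace each gadget node $(u,a)$ by twelve copies $(u,a,i,p,r)$, where $i\in\{1,2,3\}$ and $p,r\in\mathbb F_2$. Each copy has the same neighbors as $(u,a)$ and has feature $(u,i,p,r)$. Here $i$ is a phase, $p$ a running parity, and $r$ the most recent answer.

The new graphs are still $\equiv_d$-equivalent. Indeed, a winning strategy in the bijective pebble game [9] extends to them by preserving $(i,p,r)$.

If mark 1 is not on a gadget node, the agent moves it to the nodes with feature $(1,1,0,0)$. Suppose mark 1 is on $(u,a,i,p,r)$. The output is then $r$. If mark 2 is outside the pair of $e_i(u)$, the agent moves mark 2 with that pair as the tied set. Otherwise mark 2 is on some $(e_i(u),\alpha)$, and the agent moves mark 1 with the following tied set.

- If $i=1$: the nodes $(u,a',2,p,r)$ with $a'_1=\alpha$.
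- If $i=2$: the node $(u,a',3,p,r)$ with $a'_1=a_1$ and $a'_2=\alpha$.
- If $i=3$: put $p'=p+a_3+\alpha$. Use the nodes with feature $(u+1,1,p',r)$ if $u<M$, and those with feature $(1,1,0,p')$ if $u=M$.

These rules need two rounds and no memory. The condition $a'_i=\alpha$ means adjacency to mark 2. The condition $a'_1=a_1$ means sharing a neighbor of feature $e_1(u)$ with mark 1. Finally, $a_3+\alpha=0$ exactly when the marks are adjacent.

A *pass* starts at a feature $(1,1,0,r)$ and runs through $u=1,\dots,M$. It takes at most $6M$ steps. From any initial tuple, a pass begins within $6M+1$ steps. During that pass, mark 2 moves at least once. From then on it occupies only nodes $(e,\xi_e)=\tau(\{(e,0),(e,1)\})$.

In every later pass, phase 3 at $u$ therefore has $a_1=\xi_{e_1(u)}$, $a_2=\xi_{e_2(u)}$ and $\alpha=\xi_{e_3(u)}$. As $a_3=b_u+a_1+a_2$, the pass ends by storing
$$r=\sum_u\Big(b_u+\sum_{j=1}^3\xi_{e_j(u)}\Big)=\sum_ub_u.$$
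The output is correct from step $18M+1$ onward. ∎

**Proof of (b).** Call the $\equiv_3$-class of $(G,v)$ the *type* of $v$. By (F1), the same types occur in $G$ and $H$. Fix an order on the types, and number the nodes of both graphs in increasing order of type. Start corresponding marks on nodes of equal type.

Suppose corresponding marks $v$ and $w$ have equal type. The bijection $\beta$ from (F1) preserves types, and by (F2) it preserves colors between $G(v)$ and $H(w)$. The views therefore agree, and the two tied sets contain the same types. In each set, the lowest-index node has the least of these types. So corresponding marks again have equal type after the move. By induction, the views, memories and outputs agree at every step. ∎
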